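# Markov Decision Processes as Bandits with Movement Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning in a known communicating Markov decision process (MDP) with adversarial losses, bandit feedback and no resets. The benchmark is an arbitrary class of policies that mix, and nothing is assumed about the other policies. We characterize the minimax regret of each such problem through a stochastic traveling salesman problem. Let $\mathcal C(\epsilon)$ be the cost, under the worst fixed loss function, of touring the $\epsilon$-optimal benchmark policies when each step is charged its excess loss plus $\epsilon$. For every MDP and every horizon $T$, the minimax regret is
$$\inf_{0<\epsilon\le1}\big\{\epsilon T+\mathcal C(\epsilon)/\epsilon^2\big\},$$
up to logarithmic factors and an additive $\widetilde O(k\tau\sqrt T)$. Here $k$ is the number of state-action pairs, and $\tau$ bounds the diameter and the mixing time of the benchmark. For bandits with metric movement costs, the formula evaluates to the rate of Koren, Livni and Mansour. For MDPs with $n$ states and diameter $D$, it gives the optimal leading term $\widetilde\Theta((nD)^{1/3}T^{2/3})$.

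## 1 Introduction

In the multi-armed bandit problem, every action is available on every round. In a Markov decision process, the learner has a state, and she must travel to a part of the state space before she can learn about it. When losses are adversarial, old observations say little about current losses, so she must keep returning.

Bandits with movement costs isolate this difficulty. Koren, Livni and Mansour [15] solved that problem separately for each metric: on $n$ actions, the regret is $\widetilde\Theta(\mathcal C^{1/3}T^{2/3}+\sqrt{nT})$, where $\mathcal C$ is determined by the covering numbers. They also observed that their problem is a deterministic MDP that violates the usual assumptions of online MDP theory. This raises the question of whether a general MDP has a quantity that plays the role of $\mathcal C$.

An MDP does not come with a metric. Its policies are exponentially many and share states. A move may have a random destination, and the learner may be able to wait for a rare transition that carries her for free. The adversary also sets the price of travel, since traveling incurs losses like everything else. Indeed, two MDPs whose size, diameter, cover time and mixing time agree up to constants can have very different regret (Section 3.2).

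We show that such a quantity nevertheless exists. Fix a loss function and consider the benchmark policies that are $\epsilon$-optimal for it. Ask for the cheapest adaptive tour through a typical state of each of them, where a step costs its excess loss plus a time charge $\epsilon$. The largest value over loss functions is the *touring complexity* $\mathcal C(\epsilon)$. Informally, the learner can ignore differences of size $\epsilon$ and lose $\epsilon T$, or detect them with $1/\epsilon^2$ tours. Our main result is that this trade-off is the minimax regret, up to the errors stated in the abstract.

For the upper bound, a tour that is cheap for one loss function is not enough, because the losses are unknown and changing. We use the minimax theorem to combine tours into a stationary process that is cheap for all losses at once. For the lower bound, we turn an expensive tour into a packing of bump functions built from Bellman inequalities. A learner of small regret cannot make all of these bumps fluctuate along her trajectory, and the adversary hides a bias in one of them.

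### 1.1 Related Work

Movement costs were introduced for the interval in [14] and treated for general metrics in [15]. Both build on the lower bound of Dekel, Ding, Koren and Peres [7] for unit switching costs, whose multi-scale random walk we also use. Recently, Gan [12] determined the exact logarithmic factor for unit costs, and Cesa-Bianchi et al. [4] characterized switching costs under every feedback graph. In these problems, the learner moves instantly to the action of her choice.

Even-Dar, Kakade and Mansour [10] studied adversarial MDPs with full information, and Neu et al. [17] with bandit feedback. Both require every policy to mix. Deterministic MDPs were treated in [2, 8]. The closest upper bound for stochastic communicating MDPs is that of Dai, Luo and Chen [6]. With $A$ actions and a state that has a self-loop, they obtain $\widetilde O(A^{1/3}(nD)^{2/3}T^{2/3})$, against the lower bound $\widetilde\Omega(n^{1/3}T^{2/3})$ from [7]. Their benchmark contains all deterministic policies, and their bound has no mixing parameter. We require the benchmark to mix, and obtain matching bounds for the individual MDP. We know of no earlier characterization of this kind for stochastic transitions.

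For stochastic rewards and unknown dynamics, Boone and Maillard [3] prove an instance-dependent logarithmic lower bound in which navigation and visits to all optimal regions also appear.

We borrow several tools. Entropic mirror descent over occupancy measures comes from [9, 19], and the estimator that compensates for delay from [13]. Our procedure for catching a simulated trajectory adapts one of Chandrasekaran and Tewari [5]. The passage from tours to packings is a stochastic version of the repeated cycle covers of Frieze, Galbiati and Maffioli [11], combined with Matthews' method [16].

## 2 Problem Setup and Background

### 2.1 Adversarial MDPs with Bandit Feedback

There is a set $S$ of $n\ge2$ states, a set $X$ of $k$ state-action pairs, and a known transition kernel $P(\cdot\mid x)$. The MDP has finite diameter $D$: any state can be reached from any other in expected time at most $D$.

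An oblivious adversary fixes losses $\ell_1,\dots,\ell_T$ in a known compact convex set $F$, where $T\ge2$ and
$$[0,1]^S\subseteq F\subseteq[0,1]^X .$$
Functions of the state are identified with functions of the pair. The usual model is $F=[0,1]^X$; smaller sets let us include metric movement costs. Starting from a fixed state, on round $t$ the learner sees $s_t$ and chooses $a_t$. She then observes only $\ell_t(x_t)$, where $x_t=(s_t,a_t)$, and moves to $s_{t+1}\sim P(\cdot\mid x_t)$.

The benchmark is a nonempty class $\Pi$ of stationary, possibly randomized, policies. We fix an integer $\tau\ge D$ and assume that each $\pi\in\Pi$ has a stationary law $\mu_\pi$ with
$$\|P_\pi^t(s,\cdot)-\mu_\pi\|_{\rm TV}\le2^{-\lfloor t/\tau\rfloor}\qquad\text{for all }s\in S,\ t\ge0. \tag{1}$$
A law on pairs and its state marginal are denoted by the same symbol. The minimax regret is
$$R_T=\inf_{\text{learner}}\ \sup_{\ell_{1:T}\in F^T}\Big\{\mathbb E\sum_{t=1}^T\ell_t(x_t)-\inf_{\pi\in\Pi}\mathbb E^\pi\sum_{t=1}^T\ell_t(x_t)\Big\}.$$
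By (1), the expected loss of $\pi$ is within $2\tau$ of $\sum_t\langle\mu_\pi,\ell_t\rangle$.

Suppose that all recurrent classes of deterministic policies are aperiodic. We may then let $\Pi$ contain, for each class, a deterministic policy that goes to the class and follows it. This benchmark agrees with that of all deterministic stationary policies, up to an additive constant depending on the MDP.

### 2.2 Basic Definitions in MDPs

**Flows and potentials.** A *strategy* may be randomized and depend on the history. If it stops after finite expected time, its *occupation measure* $\xi\in\mathbb R_+^X$ records the expected number of plays of each pair. The divergence
$$\partial\xi(s)=\sum_a\xi(s,a)-\sum_x\xi(x)P(s\mid x)$$
equals the initial law minus the final law.

A *potential* for a cost $c:X\to\mathbb R$ is a function $V:S\to\mathbb R$ such that
$$V(s)\le c(x)+PV(x)\quad\text{for all }x=(s,a),\qquad\text{where }PV(x)=\sum_{s'}P(s'\mid x)V(s').$$
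Under any strategy, $V(s_t)+\sum_{t'<t}c(x_{t'})$ is then a submartingale. Potentials are closed under maxima and under adding constants. If $c\le2$, they satisfy $\max V-\min V\le2D$.

For $f\in F$, let $\rho(f)$ be the optimal long-run average loss over all policies. The average-cost optimality equation [18, Chapters 8–9] gives a stationary law of a policy with mean loss $\rho(f)$, and a potential for $f-\rho(f)$. Call $\mathbb E\sum_t(f(x_t)-\rho(f))$ the *excess* of a strategy. The potential shows that the excess is at least $-D$, and is nonnegative if the strategy ends where it starts.

**Markov chains.** We use two standard identities [1, Chapter 2]. First, if $\mu_\pi(s')>0$, the expected hitting time of $s'$ from $s$ under $\pi\in\Pi$ satisfies
$$\mu_\pi(s')\,\mathrm{hit}_\pi(s,s')=\sum_{t\ge0}\big(P_\pi^t(s',s')-P_\pi^t(s,s')\big)\le4\tau. \tag{2}$$
Second, consider an irreducible chain with invariant measure $(w_v)$. During a commute from $u$ to $r\neq u$ and back, the expected number of steps taken from $v$ is
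$$\frac{w_v}{w_u\,\mathbb P_u(\text{hit }r\text{ before returning to }u)}. \tag{3}$$

**Complexity measures.** For each $\pi\in\Pi$, fix a *hub* $z_\pi\in S$ with $\mu_\pi(z_\pi)\ge1/n$. The results hold for every such choice. Call $\pi$ *$\epsilon$-optimal* for $f$ if $\langle\mu_\pi,f\rangle\le\rho(f)+\epsilon$, and let $Z(f,\epsilon)$ be the set of hubs of these policies.

A *tour* of $Z\subseteq S$ is a strategy of finite expected length that starts at some fixed state, visits all of $Z$, and stops at its starting state. The order of the visits may be adaptive.

**Definition 1 (Touring complexity).** For $\epsilon>0$,
$$\mathcal C(\epsilon)=\sup_{f\in F}\ \inf_{\text{tours of }Z(f,\epsilon)}\ \mathbb E\sum_t\big(f(x_t)-\rho(f)+\epsilon\big).$$

Visiting the hubs in a fixed order gives the first inequality below. Replacing $f$ by $(\epsilon/\epsilon')f\in F$ gives the second:
$$\mathcal C(\epsilon)\le(1+\epsilon)nD,\qquad\frac{\mathcal C(\epsilon')}{\epsilon'}\le\frac{\mathcal C(\epsilon)}{\epsilon}\quad\text{for }\epsilon'\ge\epsilon. \tag{4}$$

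**Definition 2 (Packing).** A packing for a cost $c$ consists of a set $U\subseteq S$ with $|U|\ge2$, potentials $(V_u)_{u\in U}$ for $c$, and radii $\lambda_u\ge0$, such that
$$V_u(u)\ge V_v(u)+\lambda_u\qquad\text{for all distinct }u,v\in U.$$
Its *value* is $\sum_u\lambda_u$.

In a metric space $(S,\Delta)$, centers with $\Delta(u,v)\ge\lambda_u+\lambda_v$ give a packing through $V_u=(\lambda_u-\Delta(u,\cdot))_+$. The following lemma, proved in Appendix A.1, replaces the comparison between covering and packing numbers.

**Lemma 3.** *Let $c=f-\rho(f)+\epsilon$. If every tour of $Z$ has expected $c$-cost at least $\Gamma>0$, then some $U\subseteq Z$ carries a packing for $c$ of value at least $\Gamma/(12\log_2^3n)$.*

## 3 Main Results

### 3.1 General MDPs

Define
$$\Phi_T=\inf_{0<\epsilon\le1}\Big\{\epsilon T+\frac{\mathcal C(\epsilon)}{\epsilon^2}\Big\}.$$
Both theorems apply to every instance of Section 2.1 and every horizon. All implicit constants are absolute.

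**Theorem 4 (Upper Bound).**
$$R_T=O\big((\Phi_T+k\tau\sqrt T)\log^2T\big).$$

**Theorem 5 (Lower Bound).**
$$R_T\ge\Omega\big(\Phi_T/\log^3T\big)-n\tau\sqrt T.$$

Thus $R_T$ is determined within a factor $O(\log^5T)$ whenever $\Phi_T$ exceeds a sufficiently large multiple of $k\tau\sqrt T\log^3T$. The error terms do not depend on $|\Pi|$, on the smallest transition or stationary probability, or on the mixing of policies outside $\Pi$. We do not determine the best coefficient of the additive $\sqrt T$ term, and we make no claim about running time.

### 3.2 Special Cases

**Metric movement costs.** Let $\Delta$ be a metric of diameter one on $S$. The state is the current arm, the action is the next arm, and $\Pi$ consists of the constant policies. Take $F=\operatorname{conv}([0,1]^S\cup\{\Delta\})$. This set contains the total costs of [15], divided by two.

Let $\mathrm{TSP}$ be the length of the shortest tour of the metric. Then
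$$\mathrm{TSP}+\epsilon n\le\mathcal C(\epsilon)\le\mathrm{TSP}+2\epsilon n.$$
For the lower bound take $f=\Delta$. For the upper bound, shortcut the shortest tour to the $\epsilon$-optimal arms. Hence $\Phi_T=\Theta(\mathrm{TSP}^{1/3}T^{2/3}+\sqrt{nT})$ for $T\ge n$. Since $\mathrm{TSP}$ is within a logarithmic factor of the covering complexity, $\Phi_T$ is the rate of [15]. Their result is sharper in this special case, since it has no additive error.

**Worst-case MDPs.** Now let $F=[0,1]^X$, as in the remaining examples.

**Corollary 6.** *For $T\ge C(k\tau)^6$, with $C$ an absolute constant, $R_T=\widetilde O((nD)^{1/3}T^{2/3})$. For all integers $n\ge2$ and $D\ge1$, there is an instance with $\tau=D$ on which this is tight up to logarithmic factors.*

*Proof.* The upper bound follows from (4) and Theorem 4. For tightness, let action $j$ move to state $j$ with probability $1/D$ and otherwise leave the state unchanged. Let $\Pi$ be the constant policies and let $f(s,a)=\mathbf 1\{a\ne s\}$. All these policies are optimal. A tour needs $n$ successful moves, so $\mathcal C(\epsilon)\ge nD$. Apply Theorem 5. ∎

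**Waiting for a rare transition.** Take states $1,2,o$. At $i\in\{1,2\}$, the action *leave* leads to $o$. The action *stay* leads to $o$ with probability $\beta\in(0,1/2]$ and otherwise remains at $i$. At $o$, the learner chooses state $1$ or $2$. Policy $\pi_i$ goes to $i$ and plays *stay* there, so $\tau=2$ for every $\beta$.

A direct tour takes four steps. A tour that waits for the rare transitions has occupation measure $(1+1/\beta)(\mu_{\pi_1}+\mu_{\pi_2})$. It costs $O(\epsilon/\beta)$ when both policies are $\epsilon$-optimal. Taking $f$ to be the indicator of *leave* shows that the better of these bounds is tight. Therefore
$$\mathcal C(\epsilon)=\Theta(\min\{1,\epsilon/\beta\})\quad(\epsilon\le1),\qquad\Phi_T=\Theta\big(\min\{T^{2/3},\sqrt{T/\beta}\}\big).$$
This is why the complexity must depend on the scale $\epsilon$.

**Two rings.** Take two rings with positions $0,\dots,N-1$, where $N$ is even. The default action advances one position with probability $1/2$ and otherwise stays. At position $0$, a second action jumps to position $d$ of the other ring. Each of two benchmark policies goes to one ring and remains in it, with hub $0$.

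If $d=0$, two jumps form a tour, and $\mathcal C(\epsilon)=\Theta(1)$ for $\epsilon\le1$. If $d=N/2$, let $f$ be the indicator of the jumps and of the second half of each ring. Both rings have the optimal mean $1/2$. A tour contains the loop through both jumps, whose excess is $N+1$, so $\mathcal C(\epsilon)=\Theta(N)$.

In both MDPs the rings are one step apart, the diameter and cover time are $\Theta(N)$, and the mixing time is $\Theta(N^2)$. Yet the values of $\Phi_T$ differ by a factor of order $N^{1/3}$ once $T\ge N$.

## 4 Algorithms

We prove Theorem 4 in two steps. We first implement any mixture of benchmark policies by a process that gives low-variance loss estimates and forgets its starting state. We then run mirror descent over these mixtures.

We may assume that $\Pi$ is finite. Passing to a subclass whose stationary laws form a $1/T$-net changes the regret by $O(\tau)$ and does not increase $\mathcal C$. Let $\mathcal K=\operatorname{conv}\{\mu_\pi:\pi\in\Pi\}$.

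Fix $\epsilon\in[1/T,1]$ and put $J=\lceil\log_2(1/\epsilon)\rceil+1$. Let $L$ be the least multiple of four with
$$L\ge100\big(\mathcal C(\epsilon)/\epsilon+k^2\tau^2\log_2k\big). \tag{5}$$
Throughout, $0/0=0$.

### 4.1 Fixed Mixtures: From Tours to Plans

Consider a strategy that runs for $L$ rounds from a random initial state and may *mark* a round when choosing its action. Let $N(x)$ count the marked plays of $x$. The law of its trajectory is a *plan for $\theta\in\mathcal K$* if:

- **(P1)** The pairs $x_1,\dots,x_L$ have a common law $\nu$, and $s_{L+1}$ has the same law as $s_1$.
- **(P2)** $\mathbb P(x_t=x,\ t\text{ is marked})=\theta(x)/16$ for all $t$ and $x$.
- **(P3)** $\sum_x\mathbb E[N(x)^2]/\theta(x)\le JL^2$.
- **(P4)** $\mathbb P(s_1=s,\ s_{L+1}=s')\ge\frac1{128}\theta(s)\big(\theta(s')-\frac1{2n}\big)_+$ for all $s,s'$.

**Lemma 7.** *Every $\theta\in\mathcal K$ has a plan with $\langle\nu-\theta,f\rangle\le\epsilon$ for all $f\in F$. In particular, the state marginals of $\nu$ and $\theta$ are within $\epsilon$ in total variation.*

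*Proof.* Mixtures of plans for $\theta$ are plans for $\theta$, so their marginals $\nu$ form a convex set. Apply the minimax theorem to its closure and to $F$. It then suffices to find, for each fixed $f\in F$, a plan with $\langle\nu-\theta,f\rangle\le\epsilon/2$.

By Carathéodory's theorem, $\theta=\sum_ip_i\mu_i$ for at most $k$ policies $\pi_i\in\Pi$, with $p_i>0$ and hubs $z_i$. Write $\rho=\rho(f)$. Let $G_i$ be the least element of $\{\epsilon,2\epsilon,4\epsilon,\dots\}$ for which $\pi_i$ is $G_i$-optimal. At most $J$ values occur, and
$$\sum_ip_iG_i\le2(\langle\theta,f\rangle-\rho)+\epsilon. \tag{6}$$

For each value $G$, (4) and (5) give a tour of $Z(f,G)$ with $\mathbb E\sum_t(f(x_t)-\rho+G)\le GL/16$. Its excess is nonnegative. Hence this *$G$-tour* has mean length at most $L/16$ and excess at most $GL/16$.

*Stays.* An $m$-stay for $i$ starts at $z_i$ and follows $\pi_i$ in three stages:

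1. Run until hitting an independent target state drawn from $\mu_i$.
2. Run for $m$ rounds. We call this stage the *rest*; it is a stationary trajectory of $\pi_i$.
3. Run until hitting $z_i$.

By (2), the first and last stages each have mean length at most $4n\tau$. The occupation measure of a stay is invariant under $\pi_i$, so it is a multiple of $\mu_i$. The excess of a stay is therefore at most $G_i(m+8n\tau)$.

*Cycles.* We insert stays into tours to build two kinds of closed walks.

- **Group cycles.** For a value $G$, let $q_G=\sum_{i:G_i=G}p_i$. Follow the $G$-tour. For each $i$ with $G_i=G$, insert an $m_i$-stay at the first visit to $z_i$, where $m_i=\lceil Lp_i/q_G\rceil\le L$. Mark its entire rest with probability $Lp_i/(q_Gm_i)$, independently. This cycle always has length at least $L$. Its mean length is at most $2L$, and its excess is at most $2GL$.
- **Pair cycles.** For an ordered pair $(i,j)$, possibly with $i=j$, follow the $\max(G_i,G_j)$-tour twice. Insert an $L$-stay for $i$ at the first visit to $z_i$ in the first copy, and likewise for $j$ in the second. Mark nothing. The mean length is at most $3L$, and the excess is at most $3L(G_i+G_j)$.

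Repeating a cycle independently gives a positive recurrent Markov chain, whose state is the history of the current cycle. To use the cycle *at rate $r$* means to run this chain from its stationary law with probability $r$ times the mean cycle length. This contributes $r$ times the cycle's occupation measure to the law of each $x_t$. Also, a specified rest of the cycle begins at any given integer time with probability $r$. Conditionally on that event, the current cycle has its original law.

Use each group cycle at rate $q_G/(16L)$ and each pair cycle at rate $p_ip_j/(16L)$. These choices take total probability at most $5/16$. With the remaining probability, run an optimal policy for $f$ in stationarity, without marks. We check that the restriction to rounds $1,\dots,L$ is the required plan.

*Cost and marginals.* Stationarity gives (P1). The marked rests of $i$ contribute $p_i\mu_i/16$ at each round, which gives (P2). By (6),
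$$\langle\nu,f\rangle-\rho\le\frac{2+6}{16}\sum_ip_iG_i\le\langle\theta,f\rangle-\rho+\frac\epsilon2 .$$

*Second moments.* Let $N_i(x)$ be the contribution of the rests of $i$ to $N(x)$. Let $Y_i(x)$ count the plays of $x$ in one complete rest of length $m_i$. Stationarity and (1) give
$$\mathbb E\,Y_i(x)^2\le2m_i\mu_i(x)\big(m_i\mu_i(x)+3\tau\big).$$
The window $1,\dots,L$ meets at most two group cycles, and so at most two marked rests of $i$. A rest that meets the window has at most $2L$ possible starting times. At each of them, a marked rest of $i$ begins with probability $p_i/(16m_i)$. Thus
$$\mathbb E\,N_i(x)^2\le2\cdot2L\cdot\frac{p_i}{16m_i}\,\mathbb E\,Y_i(x)^2.$$
By Cauchy–Schwarz,
$$\sum_x\frac{\mathbb E N(x)^2}{\theta(x)}\le\sum_{i,x}\frac{\mathbb EN_i(x)^2}{p_i\mu_i(x)}\le\frac L2\sum_i(m_i+3k\tau)\le\frac L2\big(JL+k+3k^2\tau\big)\le JL^2.$$
This is (P3).

*Endpoints.* Consider the event that the pair cycle $(i,j)$ is used and its first rest ends on one of the rounds $1,\dots,L/4$. It has probability $p_ip_j/64$, and given this event, $s_1\sim\mu_i$.

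Given also $s_1$, the gap between the two rests has mean at most $8n\tau+L/8\le L/4$. With probability at least $1/2$, the gap is at most $L/2$. In that case, round $L+1$ belongs to the second rest and is preceded by at least $L/4$ of its steps. By (1), the conditional law of $s_{L+1}$ then dominates $(\mu_j-\frac1{2n})_+$. Summing over $i,j$ and using convexity of the positive part gives (P4). ∎

### 4.2 Changing Mixtures: The Touring Algorithm

Plans for different mixtures have different initial laws, so they cannot simply be concatenated. We let a simulated player, the *guide*, follow the plans and occasionally jump to another state. The learner imitates the guide when they are together and tries to catch it otherwise.

**Lemma 8.** *There is a strategy of fixed length at most $5\tau\log_2n$ that, from any initial state, ends at each state with probability at least $1/(12n^2\tau)$.*

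*Proof.* Fix $\pi\in\Pi$. From $z_\pi$, any target $s$ can be hit within $2\tau$ steps with probability at least $1/2$. Hence, for some $t_s\in\{0,\dots,2\tau\}$, it can be occupied after exactly $t_s$ steps with probability at least $1/(6\tau)$.

Choose $s$ uniformly. Follow $\pi$ for $\tau\lceil\log_22n\rceil+2\tau-t_s$ steps. By (1), this ends at $z_\pi$ with probability at least $1/(2n)$. Then head for $s$ for $t_s$ steps. ∎

Call one execution of this strategy an *attempt*. Put $M=\lceil2^9\ln(2/\epsilon)\rceil$, and divide time into blocks of length $B=ML$.

> **Algorithm 1: The touring algorithm** (step size $\eta>0$)
>
> Let $\theta_1=\theta_2$ maximize entropy on $\mathcal K$. For each $\theta_b$, use a plan from Lemma 7, with marginal $\nu_b$. Draw the guide's initial state from $\nu_1$. The learner starts *detached*. For each block $b=1,2,\dots$:
>
> 1. The guide executes the plan for $\theta_b$ for $M$ consecutive segments, each conditioned on starting at the guide's current state.
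> 2. While *attached*, the learner plays the guide's action, and the guide takes the learner's transition. While detached, she simulates the guide independently and makes consecutive attempts. She attaches if an attempt ends at the guide's state (after the jump in step 4, at a block boundary).
> 3. Let $O_b(x)$ be the total loss observed at $x$ on the marked, attached rounds of the block. Set
> $$\hat g_b(x)=\frac{16\,O_b(x)}{\max\{\theta_b(x),\theta_{b+1}(x)\}},\qquad\theta_{b+2}=\arg\min_{\theta\in\mathcal K}\big\{\eta\langle\theta,\hat g_b\rangle+\mathrm{KL}(\theta\,\|\,\theta_{b+1})\big\}.$$
> 4. Take the law of the guide's final state given its initial state in this block, and couple it maximally with the state law $\nu_{b+1}$. Draw the guide's next initial state through this coupling. If the state changes, the guide *jumps*, and an attached learner detaches.

The update is delayed by one block. This gives the guide time to forget the state that influenced the update, which makes jumps rare. Appendix B shows that Algorithm 1 attains the bound of Theorem 4.

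## A Proofs

### A.1 Proof of Lemma 3

Since $\Gamma>0$, we have $|Z|\ge2$. For $U\subseteq Z$ with $|U|\ge2$, consider the following linear program in $\xi_u\in\mathbb R_+^X$ and $w_{uv}\ge0$, where $u\ne v$ range over $U$:
$$\min\sum_u\langle c,\xi_u\rangle\quad\text{subject to}\quad\partial\xi_u=\sum_vw_{uv}(\delta_u-\delta_v),\qquad\sum_vw_{uv}=\sum_vw_{vu}\ge1. \tag{7}$$
It is feasible because the MDP is communicating. Its objective is nonnegative because $\sum_u\xi_u$ has zero divergence.

The dual maximizes $\sum_u\lambda_u$ over $\lambda_u\ge0$, real numbers $y_u$ and potentials $V_u$ for $c$, subject to
$$V_u(u)-V_u(v)\ge\lambda_u+y_u-y_v.$$
Shift each $V_u$ so that $V_u(u)=y_u+\lambda_u$. The constraint becomes $V_u(v)\le V_v(v)-\lambda_v$. Thus the optimum of (7) is the value of a packing on $U$. Let $\mathcal P$ be the largest of these optima. We construct a tour of $Z$ of cost at most $12\mathcal P\log_2^3n$.

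**A hierarchy.** Start with $U_0=Z$. While $|U_h|\ge2$, solve (7) on $U_h$, and give the edge $\{u,v\}$ weight $(w^h_{uv}+w^h_{vu})/2$. Every weighted degree is at least one. Take a maximum cut, and let $U_{h+1}$ be its smaller side. After $H\le\log_2n$ levels, a single state $r$ remains.

Put $\mathcal E_h(\phi)=\frac12\sum_{u,v}w^h_{uv}(\phi(u)-\phi(v))^2$. In a maximum cut, each vertex sends at least half its degree across the cut. So for any function $\phi$ and any $u\in U_h\setminus U_{h+1}$, some $v\in U_{h+1}$ satisfies $(\phi(u)-\phi(v))^2\le2\mathcal E_h(\phi)$. Following such steps up to $r$ and applying Cauchy–Schwarz gives
$$(\phi(u)-\phi(r))^2\le2H\,\mathcal E(\phi)\quad\text{for all }u\in Z,\qquad\text{where }\mathcal E=\sum_h\mathcal E_h. \tag{8}$$

Now let $\xi_u$ and $w_{uv}$ denote the sums of the solutions over all levels, and put $w_u=\sum_vw_{uv}$. The weights are balanced and their graph is connected. Hence $Q(u,v)=w_{uv}/w_u$ is an irreducible chain on $Z$ with invariant measure $(w_u)$.

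**Realizing the chain.** Let $V_*$ be a potential for $f-\rho(f)$, and put $\bar c=c+PV_*-V_*\ge0$. The costs $c$ and $\bar c$ agree on flows of zero divergence. In particular they agree on tours, and $\sum_u\langle\bar c,\xi_u\rangle\le H\mathcal P$.

Define a trip from $u$ as follows. At state $s$, play $a$ or stop, with probabilities proportional to $\xi_u(s,a)$ and $w_{us}$. Undefined weights are zero. Let $P'$ be the resulting substochastic kernel on states. By (7), the vector
$$y(s)=\Big(\sum_a\xi_u(s,a)+w_{us}\Big)\Big/w_u$$
solves $y=\delta_u+yP'$. The expected numbers of visits form the minimal nonnegative solution of this equation. Therefore the trip has occupation measure at most $\xi_u/w_u$, and in particular has finite mean length. Its final law is at most $Q(u,\cdot)$, and so equals $Q(u,\cdot)$. Concatenating trips realizes the chain $Q$ inside the MDP.

**Commuting and covering.** For $u\ne r$, let $\phi(v)$ be the probability that $Q$, started at $v$, hits $u$ before $r$. Balance of the weights and harmonicity of $\phi$ outside $\{u,r\}$ give
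$$\mathcal E(\phi)=\sum_v\phi(v)\sum_{v'}w_{vv'}\big(\phi(v)-\phi(v')\big)=w_u\,\mathbb P_u(\text{hit }r\text{ before returning to }u).$$
By (8), this is at least $1/(2H)$. By (3), a commute between $u$ and $r$ uses at most $2Hw_v$ trips from $v$ in expectation. Its expected $\bar c$-cost is thus at most $2H^2\mathcal P$. Passing through $r$, the cost of hitting any state of $Z$ from any other is at most $4H^2\mathcal P$.

Finally, we apply the argument of [16]. Run the chain from $r$, and order $Z$ uniformly at random, independently of the chain. When the first $j-1$ states have all been visited, the $j$th is still unvisited with probability at most $1/j$. Visiting all of $Z$ and returning to $r$ therefore costs at most
$$4H^2\mathcal P\Big(1+\sum_{j\le n}\frac1j\Big)\le12\mathcal P\log_2^3n.$$
This is at least $\Gamma$, which proves the lemma. ∎

### A.2 Proof of Theorem 5

We first turn a packing into functions in which the adversary can hide a bias. Fix $f\in F$, $\epsilon\le1$ and a packing for $c=f-\rho(f)+\epsilon$, of value $\lambda$. Define
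$$V=\max_{v\in U}V_v,\qquad W_u=\max\Big\{V-\lambda_u,\ \max_{v\ne u}V_v\Big\},\qquad h_u=\frac{V-W_u}{\lambda_u},$$
with $h_u=0$ if $\lambda_u=0$. Both $V$ and $W_u$ are potentials. The functions $h_u$ take values in $[0,1]$, and at each state at most one of them is nonzero. If $\lambda_u>0$, then $h_u(u)=1$ and $h_u(v)=0$ for all $v\in U\setminus\{u\}$.

**Lemma 9.** *For every strategy and all deterministic times $1\le t_0<\dots<t_N\le T$,*
$$\sum_u\lambda_u\,\mathbb E\sum_{j=1}^N\big(h_u(s_{t_j})-h_u(s_{t_{j-1}})\big)^2\le\lambda+4\Big(\mathbb E\sum_{t=1}^Tc(x_t)+2D\Big).$$

*Proof.* Let $Y_t=V(s_t)+\sum_{t'<t}c(x_{t'})$. Fix times $a<b$, and write $\mathbb E_a$ for expectation given the history up to $s_a$. Put $\delta=\mathbb E_a[Y_b-Y_a]\ge0$. The submartingale property of any potential $W$ gives
$$\mathbb E_a(V-W)(s_b)-(V-W)(s_a)\le\delta. \tag{9}$$

Choose $I\in U$ with $V_I(s_a)=V(s_a)$. Taking $W=W_I$ in (9) gives $\lambda_I(\mathbb E_ah_I(s_b)-h_I(s_a))\le\delta$.

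For the other indices, $V-V_I\ge\sum_{u\ne I}\lambda_uh_u$. This holds because $W_u\ge V_I$ for $u\neq I$, and at most one summand is nonzero. Taking $W=V_I$ in (9) therefore gives $\sum_{u\ne I}\lambda_u\mathbb E_ah_u(s_b)\le\delta$. Together,
$$\sum_u\lambda_u\big(\mathbb E_ah_u(s_b)-h_u(s_a)\big)_+\le2\delta.$$

The identity $(y-x)^2=(1-y)^2-(1-x)^2+2(1-x)(y-x)$ now yields
$$\sum_u\lambda_u\mathbb E_a\big(h_u(s_b)-h_u(s_a)\big)^2\le\sum_u\lambda_u\mathbb E_a\big[(1-h_u(s_b))^2-(1-h_u(s_a))^2\big]+4\delta.$$
Take expectations and sum over consecutive times. The first term telescopes to at most $\lambda$. Since $Y$ is a submartingale, the expected values of $\delta$ sum to at most $\mathbb E[Y_{T+1}-Y_1]\le\mathbb E\sum_tc(x_t)+2D$. ∎

**Lemma 10.** *If $\pi\in\Pi$ is $\epsilon$-optimal and $\lambda_u\ge48n\tau\epsilon$, then $|\langle\mu_\pi,h_u\rangle-h_u(z_\pi)|\le1/4$.*

*Proof.* For a potential $W$, the slack $c+PW-W$ is nonnegative and has $\mu_\pi$-mean $\langle\mu_\pi,c\rangle\le2\epsilon$. Run $\pi$ from $z_\pi$. The law of each pair is at most $n\mu_\pi$, so the expected total slack over $3\tau$ rounds lies in $[0,6n\tau\epsilon]$.

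The difference between these totals for $V$ and for $W_u$ is $\lambda_u(\mathbb Eh_u(s_{3\tau+1})-h_u(z_\pi))$. Hence $|\mathbb Eh_u(s_{3\tau+1})-h_u(z_\pi)|\le1/8$. By (1), also $|\mathbb Eh_u(s_{3\tau+1})-\langle\mu_\pi,h_u\rangle|\le1/8$. ∎

*Proof of Theorem 5.* Let $m=\lfloor\log_2T\rfloor+1$ and $\kappa=C_1m^3$, where $C_1$ is a large absolute constant. We show that $R_T\ge\Phi_T/(2\kappa)-n\tau\sqrt T$. Zero losses show that $R_T\ge0$.

**Choosing the scale.** By (4), $\Phi_T\le T+2n\tau$. If $\Phi_T>2T$, then $\Phi_T\le4n\tau$ and there is nothing to prove. Otherwise put $\epsilon_0=\Phi_T/(2T)\le1$ and $\epsilon=\epsilon_0/\kappa$. We may assume that $\epsilon T\ge n\tau\sqrt T$. Then
$$\epsilon^2T\ge n^2\tau^2,\qquad n\le T,\qquad\epsilon T\ge8\tau,\qquad16\epsilon\le1/8.$$

The definition of $\Phi_T$ gives $\mathcal C(\epsilon_0)\ge\epsilon_0^3T$, so (4) gives $\mathcal C(\epsilon)\ge\kappa^2\epsilon^3T$. Choose $f$ attaining at least half the supremum in Definition 1. Lemma 3 supplies a packing on some $U\subseteq Z(f,\epsilon)$ with
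$$\lambda\ge C_1^2m^3\epsilon^3T/24\ge96n^2\tau\epsilon. \tag{10}$$
Call $u$ *large* if $\lambda_u\ge48n\tau\epsilon$. The large states have total radius at least $\lambda/2$.

Suppose that some learner has worst-case regret $R<\epsilon T$. We derive a contradiction.

**The losses.** We use the random walk of [7]. Let $t^-$ be $t$ minus the largest power of two dividing $t$. Put $\omega_0=0$, and let the increments $\omega_t-\omega_{t^-}$ be independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma=1/(32m)$. Each $\omega_t$ is a sum of at most $m$ increments, so
$$\mathbb P\big(\max_{t\le T}|\omega_t|>1/8\big)\le2Te^{-8m}\le1/T.$$
For $u\in U$ and $\gamma\in\{0,\pm16\epsilon\}$, define
$$\ell_t(s,a)=\tfrac12f(s,a)+\tfrac14+\operatorname{clip}_{[-1/4,1/4]}\big(\omega_t+\gamma h_u(s)\big).$$
This is the average of $f$ and a function in $[0,1]^S$, so it belongs to $F$. The observed loss is determined by $x_t$ and $o_t=\omega_t+\gamma h_u(s_t)$. Let $\mathbb P_0,\mathbb P_+,\mathbb P_-$ be the three laws of $(x_t,o_t)_{t\le T}$. The law $\mathbb P_0$ does not depend on $u$.

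**Choosing the hidden state.** Under $\mathbb P_0$, the noise cancels in the regret. Comparing with an $\epsilon$-optimal policy gives $\mathbb E_0\sum_tc(x_t)\le2R+2\epsilon T+4\tau$. Hence $\mathbb E_0\sum_tc(x_t)+2D\le5\epsilon T$.

With the convention $h_u(s_0)=0$, put
$$\mathcal I_u=\mathbb E_0\sum_{t=1}^T\big(h_u(s_t)-h_u(s_{t^-})\big)^2.$$
For each $0\le l<m$, the pairs $(t^-,t)$ with $t-t^-=2^l$ are consecutive multiples of $2^l$. Apply Lemma 9 to the positive multiples of $2^l$, and bound the term for $(0,2^l)$ by one. Summing over $l$ gives
$$\sum_u\lambda_u\mathcal I_u\le m(2\lambda+20\epsilon T).$$
So some large $u$ has $\mathcal I_u\le m(4+40\epsilon T/\lambda)$. Fix this $u$.

Given the past and $x_t$, the variable $o_t$ is Gaussian with variance $\sigma^2$ and mean $o_{t^-}+\gamma(h_u(s_t)-h_u(s_{t^-}))$, where $o_0=0$. The conditional laws of actions and transitions do not depend on $\gamma$. The chain rule gives
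$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_\pm)=\frac{(16\epsilon)^2}{2\sigma^2}\,\mathcal I_u\le2^{17}m^3\Big(4\epsilon^2+\frac{40\epsilon^3T}\lambda\Big).$$
By (10) and $\epsilon\le1/\kappa$, this is at most $1/32$ for large $C_1$. Pinsker's inequality then gives $\|\mathbb P_+-\mathbb P_-\|_{\rm TV}\le1/4$.

**The regret.** Choose $\epsilon$-optimal policies $\pi$ and $\pi'$ with hubs $u$ and some $v\in U\setminus\{u\}$. By Lemma 10, $\langle\mu_\pi,h_u\rangle\ge3/4$ and $\langle\mu_{\pi'},h_u\rangle\le1/4$.

Against either policy, the term $f/2$ contributes at least $-(\epsilon T+D)/2$ to the regret. Ignoring the clipping changes the expected regret by at most one. Replacing the policy by its stationary law changes it by at most $2\tau$. With $\bar h=\frac1T\sum_th_u(s_t)\in[0,1]$, we obtain
$$R\ge16\epsilon T\big(\mathbb E_+\bar h-\tfrac14\big)-\tfrac12\epsilon T-4\tau,\qquad R\ge16\epsilon T\big(\tfrac34-\mathbb E_-\bar h\big)-\tfrac12\epsilon T-4\tau.$$
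Since $|\mathbb E_+\bar h-\mathbb E_-\bar h|\le1/4$, adding these gives $2R\ge3\epsilon T-8\tau\ge2\epsilon T$. This is a contradiction, so $R_T\ge\epsilon T=\Phi_T/(2\kappa)$. ∎

## B Analysis of the Touring Algorithm

We may assume that $k\le T$ and $B\le T$, since otherwise the final bound below is at least of order $T$. Pad the last block with zero losses. There are then at most $2T/B$ blocks. All iterates $\theta_b$ have the maximal support in $\mathcal K$, and estimates are zero outside it.

Let $\mathcal F_b$ contain everything up to the choice of the guide's initial state in block $b$, with $\mathcal F_0$ trivial. Because of the delay, $\theta_b$ is $\mathcal F_{b-1}$-measurable. The guide's transitions follow $P$ whether or not the learner is attached. By step 4, its initial state in block $b$ has law $\nu_b$ given $\mathcal F_{b-1}$. By (P1), given $\mathcal F_{b-1}$, each of the $M$ segments of block $b$ has exactly the law of the plan.

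Let $g_b$ be the sum of the loss functions in block $b$, and let $\tilde g_b(x)=16\,O_b(x)/\theta_b(x)$. Define $\bar g_b$ in the same way as $\tilde g_b$, but using the guide's losses on all marked rounds, attached or not. Put
$$v_b^2=\sum_x\theta_b(x)\tilde g_b(x)^2,\qquad d_b^2=\sum_x\frac{(\theta_b(x)-\theta_{b+1}(x))_+^2}{\theta_b(x)}.$$
Property (P2), property (P3) and Cauchy–Schwarz over the $M$ segments give, on the common support,
$$0\le\hat g_b\le\tilde g_b\le\bar g_b,\qquad\mathbb E[\bar g_b\mid\mathcal F_{b-1}]=g_b,\qquad\mathbb E\,v_b^2\le256JB^2. \tag{11}$$

### B.1 Additional Lemmas

**Lemma 11.** *We have $d_1=0$ and $d_{b+1}\le2\eta v_b$. Moreover, for every $\mu\in\mathcal K$,*
$$\sum_b\big(\langle\theta_b,\tilde g_b\rangle-\langle\mu,\hat g_b\rangle\big)\le\frac{\ln k}\eta+4\eta\sum_bv_b^2.$$

*Proof.* Optimality of $\theta_{b+2}$ gives, for all $\mu\in\mathcal K$,
$$\eta\langle\theta_{b+2}-\mu,\hat g_b\rangle\le\mathrm{KL}(\mu\|\theta_{b+1})-\mathrm{KL}(\mu\|\theta_{b+2})-\mathrm{KL}(\theta_{b+2}\|\theta_{b+1}). \tag{12}$$
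The maximum in the denominator of $\hat g_b$ ensures that $\sum_x\theta_{b+1}(x)\hat g_b(x)^2\le v_b^2$. Take $\mu=\theta_{b+1}$ in (12). Using $y\ln y-y+1\ge\frac12(1-y)_+^2$, nonnegativity of $\hat g_b$ and Cauchy–Schwarz, we get
$$\tfrac12d_{b+1}^2\le\mathrm{KL}(\theta_{b+2}\|\theta_{b+1})\le\eta\langle\theta_{b+1}-\theta_{b+2},\hat g_b\rangle\le\eta v_bd_{b+1}.$$
Thus $d_{b+1}\le2\eta v_b$ and $\langle\theta_{b+1}-\theta_{b+2},\hat g_b\rangle\le2\eta v_b^2$.

Since $\theta_2$ maximizes entropy, $\mathrm{KL}(\mu\|\theta_2)\le\ln k$. Summing (12) gives
$$\sum_b\langle\theta_{b+1}-\mu,\hat g_b\rangle\le\frac{\ln k}\eta+2\eta\sum_bv_b^2.$$
Finally,
$$\langle\theta_b,\tilde g_b\rangle-\langle\theta_{b+1},\hat g_b\rangle=\langle(\theta_b-\theta_{b+1})_+,\tilde g_b\rangle\le d_bv_b,$$
and $\sum_bd_bv_b\le2\eta\sum_bv_b^2$. ∎

**Lemma 12.** *The probability of a jump after block $b$ is at most $7M\epsilon+\mathbb E\,d_b$.*

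*Proof.* Condition on $\mathcal F_{b-1}$. Let $Q$ be the kernel from $s_1$ to $s_{L+1}$ under the plan for $\theta_b$. It preserves $\nu_b$. Put $S'=\{s:0<\nu_b(s)\le2\theta_b(s)\}$. By Lemma 7, $\nu_b(S\setminus S')\le2\epsilon$.

By (P4), all rows $Q(s,\cdot)$ with $s\in S'$ dominate the measure $\frac1{256}(\theta_b-\frac1{2n})_+$, whose mass is at least $2^{-9}$. Start two copies of $Q$ independently from $\nu_b$. Whenever both are in $S'$, couple them to coalesce with probability at least $2^{-9}$. Each copy is stationary, so
$$\sum_s\nu_b(s)\,\|Q^M(s,\cdot)-\nu_b\|_{\rm TV}\le(1-2^{-9})^M+4M\epsilon\le5M\epsilon.$$
By Lemma 7 and Cauchy–Schwarz, the state marginals also satisfy $\|\nu_b-\nu_{b+1}\|_{\rm TV}\le2\epsilon+d_b$. The jump probability is the expectation of $\|Q^M(s,\cdot)-\nu_{b+1}\|_{\rm TV}$, where $s$ is the guide's initial state in block $b$. The triangle inequality completes the proof. ∎

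**Lemma 13.** *The number $N_{\rm det}$ of detached rounds satisfies $\mathbb E\,N_{\rm det}=O(L+\epsilon T+\eta JBT)$.*

*Proof.* The algorithm uses no observations made during an attempt. Given the history before the attempt, the learner's path during it is therefore independent of the guide's path, including any jumps. By Lemma 8, each completed attempt succeeds with conditional probability at least $1/(12n^2\tau)$.

The number of successes is at most one plus the number of jumps, and at most one attempt is cut short by the horizon. Since $12n^2\tau\cdot5\tau\log_2n\le L$, we get
$$\mathbb E\,N_{\rm det}\le L\big(2+\mathbb E[\text{number of jumps}]\big).$$
Lemma 11 and (11) give $\mathbb E\,d_b\le32\eta\sqrt JB$. Apply Lemma 12 to the at most $2T/B$ blocks, and recall that $B=ML$. ∎

### B.2 Regret Analysis

*Proof of Theorem 4.* Fix $\pi\in\Pi$. The learner's loss exceeds the guide's by at most $N_{\rm det}$. By Lemma 7, the guide's expected loss in block $b$ is at most $\mathbb E\langle\theta_b,g_b\rangle+\epsilon B$.

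By (11), $\mathbb E\langle\theta_b,g_b\rangle=\mathbb E\langle\theta_b,\bar g_b\rangle$ and $\mathbb E\langle\mu_\pi,\hat g_b\rangle\le\langle\mu_\pi,g_b\rangle$. Also, $\sum_b\langle\theta_b,\bar g_b-\tilde g_b\rangle\le16N_{\rm det}$. The regret against $\pi$ is therefore at most
$$\mathbb E\sum_b\big(\langle\theta_b,\tilde g_b\rangle-\langle\mu_\pi,\hat g_b\rangle\big)+17\,\mathbb E\,N_{\rm det}+2\epsilon T+2\tau.$$
By (11) and Lemmas 11 and 13, this is
$$O\Big(\frac{\ln k}\eta+\eta JBT+\epsilon T+L\Big).$$

Set $\eta=\sqrt{\ln k/(JBT)}$. Each of $J$, $M$ and $\ln k$ is $O(\log T)$. Substituting (5), the regret is
$$O\Big(\epsilon T+\big(\sqrt{T\,\mathcal C(\epsilon)/\epsilon}+k\tau\sqrt T\big)\log^2T\Big).$$
Now use $\sqrt{T\,\mathcal C(\epsilon)/\epsilon}\le\epsilon T+\mathcal C(\epsilon)/\epsilon^2$ and minimize over $\epsilon\in[1/T,1]$. By (4), $\mathcal C(\epsilon)/\epsilon^2$ is nonincreasing, so restricting to this range increases the infimum $\Phi_T$ by at most one. ∎
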